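# Global Convergence Rates of Half-Quadratic Gibbs Samplers for Signal and Image Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs samplers for $e^{-J}$ given by the multiplicative and additive half-quadratic forms of a convex cost function $J(x)=\|Ax-y\|^2+\beta\sum_i\phi(g_i^Tx)$ on $\mathbb R^p$. They exist when $e^{-\beta\phi}$ is, respectively, a scale or a location mixture of Gaussians. Nikolova and Ng bounded the rate of half-quadratic minimization near the minimizer. We show that the supremum of their expression bounds the global $L^2$ rate of the samplers. For $\phi(t)=|t|^\alpha$, $1<\alpha\le2$, the worst rate of the multiplicative sampler over all dimensions, operators and data is exactly $2-\alpha$. Their expression degenerates as $\phi$ approaches the total variation potential $|t|$, and we give a second analysis which covers this limit. Let $\phi$ be 1-Lipschitz, let the $g_i$ be finite differences, and fix $\beta$ and positive upper and lower bounds on $A^TA$. Then each multiplicative sweep contracts relative entropy by a factor independent of the image size, the data and the smoothing of $\phi$, and $O(\log(p+\|y\|))$ sweeps suffice from any initial image. For singular $A$ we obtain a relaxation time $p^{o(1)}$ for total variation, provided that the posterior means of the $|g_i^Tx|$ stay bounded and $A^TA+\sum_i g_ig_i^T$ stays well conditioned. Finally, whenever both samplers exist, the multiplicative one is at least as fast, and its advantage can be arbitrarily large.

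**Key words.** half-quadratic regularization, Gibbs sampler, total variation, spectral gap, relative entropy, signal and image restoration

**AMS subject classifications.** 60J22, 62F15, 65C40, 94A08

## 1. Introduction

We consider the recovery of a signal or an image $x\in\mathbb R^p$ from data $y\in\mathbb R^q$ by means of the cost function

$$J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx),\qquad\beta>0.\tag{1.1}$$

Let $G$ be the matrix with rows $g_i^T\ne0$. Throughout, we assume that

$$\phi\text{ is even, convex and nonconstant},\qquad\ker A\cap\ker G=\{0\}.\tag{1.2}$$

Common edge-preserving potentials are

$$|t|^\alpha\ \ (1\le\alpha\le2),\qquad\sqrt{\alpha+t^2},\qquad\log\cosh(\alpha t),\qquad|t|/\alpha-\log(1+|t|/\alpha).\tag{1.3}$$

First differences and $\phi(t)=|t|$ give the anisotropic total variation.

The *multiplicative* half-quadratic (HQ) iteration alternates $b_i=\sigma(g_i^Tx)$ and $x=\chi(b)$, where

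$$\sigma(t)=\frac{\phi'(t)}t,\qquad H(b)=2A^TA+\beta G^T\operatorname{diag}(b)G,\qquad\chi(b)=H(b)^{-1}2A^Ty.$$

The *additive* iteration uses a fixed matrix and updates the right-hand side. Let $\nu^2$ be the least eigenvalue of $A^TA$, let $c=\sigma(0^+)$, and put

$$K=\frac{\beta c\|G\|^2}{2\nu^2+\beta c\|G\|^2},\qquad\mathcal R(t)=1-\frac{\phi''(t)}{\sigma(t)},\tag{1.4}$$

with $K=1$ if $c=\infty$. For smooth $\phi$, with $\nu>0$ or $\phi''>0$, Nikolova and Ng [20] bounded the root-convergence factor of the multiplicative iteration at the minimizer $\hat x$ by

$$K\sup_{0\le t\le\mu}\mathcal R(t),\qquad\mu=\max_i|g_i^T\hat x|.\tag{1.5}$$

They obtained a larger bound for the additive iteration; see also [1]. These results are local. They also degenerate as $\phi$ approaches $|t|$, although the multiplicative iteration counts reported in [20] grow only slowly in that limit.

Both forms were invented for stochastic algorithms, by Geman and Reynolds [11] and by Geman and Yang [12]. Such algorithms also give access to the posterior law $\pi(dx)\propto e^{-J(x)}dx$, and thus to error bars for the restored image. To sample $\pi$ exactly, one writes $e^{-\beta\phi}$ as an integral of Gaussians instead of a supremum:

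$$e^{-\beta\phi(t)}=\int_{(0,\infty)}e^{-\beta bt^2/2}\,m(db),\qquad q_t(db):=e^{\beta\phi(t)-\beta bt^2/2}\,m(db).\tag{1.6}$$

By Bernstein's theorem, such a measure $m$ exists for every $\beta$ when $u\mapsto\sigma(\sqrt u)$ is completely monotone. This is the case for all the potentials in (1.3). One *sweep* of the multiplicative sampler draws

$$b_i\sim q_{g_i^Tx}\ \text{ independently},\qquad\text{and then}\qquad x\sim\mathcal N\big(\chi(b),H(b)^{-1}\big).\tag{1.7}$$

The means of these draws are the two steps of the deterministic iteration [6]. With the noise level fixed, (1.7) includes the normal-mixture samplers for the Bayesian lasso [21] and the Bayesian bridge [22].

Let $P$ be the transition operator of $x$. We measure its speed by

$$\rho=\sup_f\frac{\operatorname{Var}\mathbb E[f(x)\,|\,b]}{\operatorname{Var}f(x)},\qquad\kappa=\sup_\lambda\frac{\mathrm{KL}(\lambda_b\|\pi_b)}{\mathrm{KL}(\lambda\|\pi)}.\tag{1.8}$$

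Here $x\sim\pi$ in the first ratio, KL is relative entropy, and $\lambda_b$ is the law of $b$ when $x\sim\lambda$. The operator $P$ is self-adjoint and nonnegative on $L^2(\pi)$, and $\rho$ is its norm on centered functions [17]. Thus $\rho$ is the root-convergence factor of the sampler, and $1/(1-\rho)$ is its *relaxation time*. We also have $\mathrm{KL}(\lambda P^k\|\pi)\le\kappa^k\,\mathrm{KL}(\lambda\|\pi)$, and linearization at $\pi$ gives $\rho\le\kappa$.

For Gaussian models, the rate of a Gibbs sampler equals that of the associated deterministic iteration [23]. When the weights are bounded and the quadratic term is strongly convex, bounds of order $1/(1-K)$ are known for related samplers [3, 16, 26]. They say nothing when $K=1$. For nonsmooth potentials, Vats [25] proved geometric ergodicity for the fused lasso. Lee and Zhang [16] bounded the warm-start mixing time for the lasso by $p^2(p+q)^2$, up to logarithms. They also sample the noise level, and they assume little about $A$. Cui and Qin [10] obtained polynomial bounds for other likelihoods. Since $p$ is the number of pixels, image recovery calls for a much weaker dependence on it.

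Under (1.2) and (1.6), we prove the following.

- We have $\rho\le K\sup_{t>0}\mathcal R(t)$. For $|t|^\alpha$ with $1<\alpha\le2$, this gives the sharp bound $\rho\le2-\alpha$ for all $A$, $G$, $y$ and $\beta$ (Theorem 2.3 and Corollary 2.4).
- For 1-Lipschitz $\phi$, finite differences and $\nu>0$, we have $1/(1-\kappa)=O((\|A\|^2+\beta^2)/\nu^2)$. This holds uniformly in $p$, $y$ and $\phi$, total variation included. The resulting mixing time is logarithmic in $p+\|y\|$ (Theorem 2.5).
- For total variation and singular $A$, the relaxation time is $p^{o(1)}$ under a quantitative form of (1.2), provided that the posterior means of the $|g_i^Tx|$ are bounded (Theorem 2.7).
- If the additive sampler exists too, it is never faster (Theorem 4.1). It can be slower by an arbitrarily large factor (Corollary 4.2).

**Organization of the paper.** Sections 2 and 3 treat the multiplicative and the additive sampler, and section 4 compares them. Section 5 discusses the limits of the results. Two estimates are deferred to the appendix.

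**Notations.** We write $t_i=g_i^Tx$ and $\bar\mu=\max_i\mathbb E_\pi|t_i|$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the order on symmetric matrices. The letter $C$ denotes positive constants, absolute unless stated otherwise. For a law $\pi_0$ and $B\succ0$, the Poincaré constant $C_P(\pi_0;B)$ is the least number such that $\operatorname{Var}f\le C_P(\pi_0;B)\,\mathbb E[\nabla f^TB^{-1}\nabla f]$ for all smooth $f$. We put $C_P(\pi_0)=C_P(\pi_0;I)$ and $C_P(\pi_0;0)=0$.

## 2. Multiplicative form of half-quadratic sampling

### 2.1. Preliminary facts

In this section (1.6) is assumed. Then $\phi$ is smooth away from zero. Differentiating (1.6) gives, for $t\ne0$,

$$\mathbb E_{q_t}b=\sigma(t),\qquad\beta t^2\operatorname{Var}_{q_t}b=-t\sigma'(t)=\sigma(t)-\phi''(t).\tag{2.1}$$

So $\sigma$ is positive and nonincreasing on $(0,\infty)$, and $0\le\mathcal R\le1$. By the convexity of $\phi$,

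$$\mathrm{KL}(q_t\|q_u)=\beta\Big(\phi(t)-\phi(u)+\frac{\sigma(t)}2(u^2-t^2)\Big)\le\frac{\beta\sigma(t)}2(u-t)^2.\tag{2.2}$$

We use the following known facts about a log-concave law $\pi_0\propto e^{-V}$ on $\mathbb R^p$.

(a) Its marginals are log-concave. If $V(x)-\gamma x^TBx/2$ is convex, with $\gamma>0$, then $C_P(\pi_0;B)\le1/\gamma$ [5].

(b) Every affine function $\ell$ satisfies $\pi_0(|\ell|>R\,\mathbb E|\ell|)\le2e^{-R/C}$ [4].

(c) If another log-concave law is within total variation distance $3/4$ of $\pi_0$, the two Poincaré constants agree up to an absolute factor [19, section 5].

(d) For $p\ge2$, we have $C_P(\pi_0)\le C\log p\,\|\operatorname{Cov}(\pi_0)\|$ [15].

(e) Let $V$ be smooth, and put $Lu=\operatorname{tr}D^2u-\nabla V^T\nabla u$. For $u\in C_c^\infty$,
$$\mathbb E(Lu)^2=\mathbb E\|D^2u\|_F^2+\mathbb E[\nabla u^TD^2V\,\nabla u].\tag{2.3}$$
These functions $Lu$ are dense among the centered functions of $L^2(\pi_0)$ [9].

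For $B=0$, the next lemma is the Brascamp–Lieb inequality [5].

**Lemma 2.1.** *Let $\pi_0\propto e^{-V}$ with $V$ smooth and convex. Let $a\ge0$, and let $B\succ0$ or $B=0$. Suppose that $f$ is smooth and bounded, that $h\ge0$, and that*
$$(v^T\nabla f(x))^2\le h(x)\,v^T\big(aD^2V(x)+B\big)v\qquad\forall x,v.$$
*Then $\operatorname{Var}f\le(a+C_P(\pi_0;B))\,\mathbb Eh$.*

*Proof.* After a linear change of variables, $B=I$ or $B=0$. Let $u\in C_c^\infty$. The identity $\mathbb E\|\nabla u\|^2=-\mathbb E[(u-\mathbb Eu)Lu]$ gives $\mathbb E\|\nabla u\|^2\le C_P(\pi_0)\,\mathbb E(Lu)^2$. Together with (2.3), this yields
$$(\mathbb E[fLu])^2=(\mathbb E[\nabla f^T\nabla u])^2\le\mathbb Eh\cdot\big(a+C_P(\pi_0;B)\big)\,\mathbb E(Lu)^2.$$
We conclude by density. $\square$

An *observation* is a random variable $Z$ drawn from a kernel $k_x$. The chain rule reads

$$\mathrm{KL}(\lambda\|\pi_0)=\mathrm{KL}(\lambda_Z\|\pi_{0,Z})+\mathbb E_{Z\sim\lambda_Z}\mathrm{KL}\big(\lambda(\cdot|Z)\,\|\,\pi_0(\cdot|Z)\big).$$

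We say that $Z$ *leaves the fraction* $\theta$ for $\pi_0$ if the last term is at least $\theta\,\mathrm{KL}(\lambda\|\pi_0)$ whenever the latter is finite. Thus $1-\kappa$ is the largest fraction that $b$ leaves for $\pi$. Data processing and the chain rule give two rules.

- An observation that can be simulated from $Z$ alone leaves at least as much as $Z$.
- Let $Z,Z'$ be independent given $x$. If $Z$ leaves $\theta$ for $\pi_0$, and $Z'$ leaves $\theta'$ for every $\pi_0(\cdot|Z)$, then $(Z,Z')$ leaves $\theta\theta'$ for $\pi_0$.

The next lemma is known for Gaussian observations [7]. The idea of bounding a marginal entropy by a partial transport is taken from [2, 3].

**Lemma 2.2.** *Let $\pi_0\propto e^{-V}$ with $V(x)-\gamma\|x\|^2/2$ convex and $\gamma>0$. Suppose that $\mathrm{KL}(k_x\|k_{x'})\le\ell\|x-x'\|^2/2$ for all $x,x'$. Then $Z$ leaves the fraction $\gamma/(\gamma+\ell)$.*

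*Proof.* Let $(X,Y)$ be an optimal coupling of $\lambda$ and $\pi_0$ for the quadratic cost. Put $W^2=\mathbb E\|X-Y\|^2$ and $X_\theta=(1-\theta)X+\theta Y$. Displacement convexity [18] states that
$$\mathrm{KL}(\operatorname{law}X_\theta\|\pi_0)\le(1-\theta)\,\mathrm{KL}(\lambda\|\pi_0)-\tfrac\gamma2\theta(1-\theta)W^2.$$
Draw $Z\sim k_X$, and compare the law of $(X_\theta,Z)$ with $\pi_0(dx)k_x(dz)$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(\lambda_Z\|\pi_{0,Z})\le\mathrm{KL}(\operatorname{law}X_\theta\|\pi_0)+\mathbb E\,\mathrm{KL}(k_X\|k_{X_\theta}).$$
The last term is at most $\ell\theta^2W^2/2$. For $\theta=\gamma/(\gamma+\ell)$, the terms in $W^2$ cancel. $\square$

### 2.2. Convergence analysis

Our first theorem carries (1.5) over to the sampler.

**Theorem 2.3.** *Assume (1.2) and (1.6), and let $K$ and $\mathcal R$ be as in (1.4). Then*

(i) *$\rho\le K\sup_{t>0}\mathcal R(t)$;*

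(ii) *if $\pi(\max_i|t_i|\le\mu)\ge1/2$, then $1-\rho\ge C^{-1}\big(1-K\sup_{0<t\le\mu}\mathcal R(t)\big)$;*

(iii) *$\kappa\le K$.*

*Proof.* Statement (iii) is trivial if $K=1$. Otherwise it follows from (2.2) and Lemma 2.2, with $\gamma=2\nu^2$ and $\ell=\beta c\|G\|^2$.

We prove (i) and (ii) together, taking $\mu=\infty$ for (i). Let $\theta=K\sup_{0<t\le\mu}\mathcal R(t)$. We may assume that $\theta<1$, and we put $a=\theta/(1-\theta)$. Let $B=2A^TA+\beta\sigma(\mu)G^TG$ if $\mu<\infty$, and $B=0$ otherwise.

An operator and its adjoint have the same norm. Hence $\rho$ is also the supremum of $\operatorname{Var}f/\operatorname{Var}F$ over bounded functions $F(b)$, where $f(x)=\mathbb E[F|x]$. Put $h(x)=\operatorname{Var}(F|x)$, so that $\operatorname{Var}F=\operatorname{Var}f+\mathbb Eh$. Both $f$ and $h$ are bounded and continuous.

Consider a point $x$ where no $t_i$ vanishes. There
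$$v^T\nabla f(x)=-\beta\operatorname{Cov}\Big(F,\sum_ib_it_i\,g_i^Tv\ \Big|\ x\Big).$$
The $b_i$ are independent given $x$. So (2.1) and the Cauchy–Schwarz inequality give the Cramér–Rao bound

$$(v^T\nabla f)^2\le h\,v^T\mathcal Iv,\qquad\mathcal I=\beta\sum_i\big(\sigma(t_i)-\phi''(t_i)\big)g_ig_i^T.\tag{2.4}$$

Let $\mathcal I_0$ be the part of this sum with $|t_i|\le\mu$, and let $N=\beta\sum_{|t_i|\le\mu}\sigma(t_i)g_ig_i^T$. Since $\sigma\le c$, the definition of $K$ gives $N\preceq K(2A^TA+N)$. Hence $\mathcal I_0\preceq\theta(2A^TA+N)$, and

$$D^2J\succeq2A^TA+N-\mathcal I_0\succeq(1-\theta)(2A^TA+N).\tag{2.5}$$

Thus $\mathcal I_0\preceq aD^2J$. Since $\sigma$ is nonincreasing, we also have $\mathcal I-\mathcal I_0\preceq B$. Therefore $\mathcal I\preceq aD^2J+B$.

To apply Lemma 2.1, convolve $f$, $h$ and $J$ with an even, compactly supported mollifier, obtaining $f_\epsilon$, $h_\epsilon$ and $J_\epsilon$. By (2.4), $\|\nabla f\|=O(\sum_i|t_i|^{-1/2})$ on bounded sets, so $\nabla f$ is the weak gradient of $f$. The distributional Hessian of $J$ dominates its pointwise Hessian. The Cauchy–Schwarz inequality then gives
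$$(v^T\nabla f_\epsilon)^2\le h_\epsilon\,v^T(aD^2J_\epsilon+B)v.$$
Since $J_\epsilon\ge J$ and $J_\epsilon\to J$, the laws $\pi_\epsilon\propto e^{-J_\epsilon}$ tend to $\pi$ in total variation. Lemma 2.1 yields

$$\operatorname{Var}f\le\big(a+\limsup_{\epsilon\to0}C_P(\pi_\epsilon;B)\big)\,\mathbb Eh.\tag{2.6}$$

For $B=0$, this says that $\operatorname{Var}f\le\theta\operatorname{Var}F$, which is (i).

For (ii), let $\Omega=\{x:\max_i|t_i|\le\mu\}$. On this convex set, (2.5) gives $D^2J\succeq(1-\theta)B$. By (a), $C_P(\pi(\cdot|\Omega);B)\le1/(1-\theta)$. By (c), $C_P(\pi_\epsilon;B)\le C/(1-\theta)$ for small $\epsilon$. Now (2.6) gives $\operatorname{Var}F\le(1+C)(1-\theta)^{-1}\mathbb Eh$, which is (ii). $\square$

**Corollary 2.4.** *Let $\phi(t)=|t|^\alpha$ with $1<\alpha\le2$. For all $A$ and $G$ satisfying (1.2), all $y$ and all $\beta>0$,*
$$\rho\le2-\alpha.$$
*No smaller constant is valid for all such problems.*

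*Proof.* Here $\mathcal R\equiv2-\alpha$, so the bound follows from (i). For sharpness, take $p=r=1$, $A=G=1$ and $y=\alpha\beta/2$. Up to a constant, $J(x)=x^2+\beta(|x|^\alpha-\alpha x)$. As $\beta\to\infty$, Laplace's method gives $\mathbb E|x|^\alpha\to1$ and $\beta\operatorname{Var}x\to1/(\alpha(\alpha-1))$.

On the other hand, $\operatorname{Var}(x|b)\le1/(\beta b)$, and (1.6) gives
$$\mathbb E\Big[\frac1{\beta b}\,\Big|\,x\Big]=e^{\beta|x|^\alpha}\int_{|x|}^\infty ue^{-\beta u^\alpha}du=\frac1{\alpha\beta}\int_0^\infty\Big(|x|^\alpha+\frac z\beta\Big)^{(2-\alpha)/\alpha}e^{-z}dz.$$
By Jensen's inequality, $\mathbb E\operatorname{Var}(x|b)\le(1+o(1))/(\alpha\beta)$. Taking $f(x)=x$ in (1.8) gives $1-\rho\le\alpha-1+o(1)$. $\square$

*Remark 1.* For $|t|^\alpha$, it follows that the asymptotic variance of any $L^2$ ergodic average is at most $(3-\alpha)/(\alpha-1)$ times that of independent sampling. For $\sqrt{\alpha+t^2}$, fact (b) allows $\mu=C\bar\mu\log(2r)$ in (ii). The relaxation time is then at most $C(1+\bar\mu^2\log^2(2r)/\alpha)$, even if $A$ is singular.

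### 2.3. Rates that do not depend on the smoothing

Theorem 2.3 gives nothing for $\phi(t)=|t|$. The reason is that the information (2.4) is unbounded near $t_i=0$. We overcome this by using the locality of $G$. Assume that

$$\begin{gathered}\phi\text{ is 1-Lipschitz},\qquad G\text{ has integer entries},\\\text{each row and each column of }G\text{ has }\ell_1\text{-norm at most }s.\end{gathered}\tag{2.7}$$

Another Lipschitz constant can be absorbed into $\beta$. First differences on a two-dimensional grid have $s=4$. Note that $\|G\|\le s$ and $r\le sp$. Put

$$\Lambda=2\|A\|^2+C_0s^6\beta^2,$$

where $C_0$ is an absolute constant fixed in the proof below.

**Theorem 2.5.** *Assume (1.2), (1.6) and (2.7). Then, for all data $y$,*

(i) *$\kappa\le1-\nu^2/(4\Lambda)$;*

(ii) *if $\nu>0$, then for every initial image $x^{(0)}$ and every $k\ge1$,*
$$\mathrm{KL}\big(P^k(x^{(0)},\cdot)\,\|\,\pi\big)\le\frac{C\Lambda}{\nu^2}\big(\|y\|^2+p\log(2r)\big)\Big(1-\frac{\nu^2}{4\Lambda}\Big)^{k-1};$$

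(iii) *whether or not $\nu>0$, we have $1/(1-\rho)\le4(1+\Lambda C_P(\pi))$.*

*Proof.* We will simulate $b$ from a regular observation and from the exact values of a sparse random set of pixels. The main step is to show that these pixels reveal little, in spite of the kinks of $J$. A subscript $S$ denotes the marginal on the coordinates in $S$.

**Lemma 2.6.** *Let $G$ be as in (2.7), and let $\pi_0\propto e^{-V}$, where*
$$V(x)=\tfrac12x^TQx-z^Tx+\sum_i\phi_0(g_i^Tx),\qquad I\preceq Q\preceq2I,$$
*and $\phi_0$ is convex and $(1/s)$-Lipschitz. Let $S\subset\{1,\dots,p\}$ be a random set with $\mathbb P(j\in S)\le\delta$ for all $j$. Then, for every law $\lambda$,*
$$\mathbb E_S\,\mathrm{KL}(\lambda_S\|\pi_{0,S})\le C_1s^2\delta\;\mathrm{KL}(\lambda\|\pi_0),$$
*where $C_1\ge1$ is an absolute constant.*

*Proof of Lemma 2.6.* We use triangular transport, as in [24, 2]. The argument of [2] needs the interactions between coordinates to be smooth, and Lemma 6.1 will replace that assumption.

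By approximation and lower semicontinuity, we may assume that $d\lambda/d\pi_0$ is continuous and lies between two positive constants. Let $x\mapsto x+\Delta(x)$ be the Knothe map from $\pi_0$ to $\lambda$. Then $\Delta_j$ depends only on $x_1,\dots,x_j$, and $x_j\mapsto x_j+\Delta_j$ is a $C^1$ bijection of $\mathbb R$ with positive derivative. Expectations below are over $x\sim\pi_0$. Both $\Delta$ and $\nabla V$ are square integrable, and

$$\mathbb E[\partial_j\Delta_j]=\mathbb E[\Delta_j\partial_jV].\tag{2.8}$$

To justify (2.8), integrate by parts against cutoffs in $x_j$ and apply monotone convergence to $1+\partial_j\Delta_j>0$.

For fixed $S$, let $\Delta^S$ agree with $\Delta$ on $S$ and vanish elsewhere. Let $\lambda^S$ be the law of $x+\Delta^S(x)$. Its marginal on $S$ is $\lambda_S$, so $\mathrm{KL}(\lambda_S\|\pi_{0,S})\le\mathrm{KL}(\lambda^S\|\pi_0)$. Put $\omega(u)=u-\log(1+u)$, and note that $\omega(|u|)\le\omega(u)$ for $u>-1$. The triangular change of variables and (2.8) give

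$$\mathrm{KL}(\lambda^S\|\pi_0)=\mathbb E\Big[V(x+\Delta^S)-V(x)-\nabla V(x)^T\Delta^S+\sum_{j\in S}\omega(\partial_j\Delta_j)\Big].\tag{2.9}$$

Let $E_j=\mathbb E[\Delta_j^2/2+\omega(\partial_j\Delta_j)]$. Taking all coordinates in (2.9), and using $Q\succeq I$, we get

$$\sum_jE_j\le\mathrm{KL}(\lambda\|\pi_0).\tag{2.10}$$

For general $S$, the quadratic part of $V$ and the terms in $\omega$ contribute at most $2\sum_{j\in S}E_j$ to (2.9). With $d=g_i^T\Delta^S$, row $i$ contributes the expectation of

$$\phi_0(t_i+d)-\phi_0(t_i)-\phi_0'(t_i)d\le\int|d|\,\mathbf 1\{|t_i-\xi|\le|d|\}\,\phi_0''(d\xi).\tag{2.11}$$

The measure $\phi_0''$ has total mass at most $2/s$.

Let $j$ be the last index with $g_{ij}\ne0$, so that $|g_{ij}|\ge1$. Fix $x_1,\dots,x_{j-1}$, and let $\varrho$ be the conditional density of $x_j$. It is log-concave by (a). The assumptions give $V(x+e_j)+V(x-e_j)-2V(x)\le4$. Integrating over $x_{j+1},\dots,x_p$ and using the Cauchy–Schwarz inequality, we find
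$$\varrho(x_j)\le e^2\sqrt{\varrho(x_j+1)\varrho(x_j-1)}.$$
So $\varrho$ satisfies the hypothesis of Lemma 6.1 in the appendix.

Consider $u=|g_{ij}|^{-1}\sum_k|g_{ik}||\Delta_k|$ as a function of $x_j$. Only its term $k=j$ varies, so $|u'|\le|\partial_j\Delta_j|$. Moreover $|d|\le|g_{ij}|u$, and $t_i-\xi=g_{ij}(x_j-x_*)$ for some $x_*$ that does not depend on $x_j$. Hence the integrand in (2.11) is at most $|g_{ij}|\,u\,\mathbf 1\{|x_j-x_*|\le u\}$. By Lemma 6.1, row $i$ contributes at most
$$\frac{2C_2}s\,|g_{ij}|\;\mathbb E\big[u^2+\omega(\partial_j\Delta_j)\big]\le4C_2\sum_k|g_{ik}|E_k,$$
where we used $|g_{ij}|u^2\le s\sum_k|g_{ik}|\Delta_k^2$.

This contribution is zero unless $S$ meets the support of $g_i$, which has probability at most $s\delta$. Summing over the rows, we obtain
$$\mathbb E_S\,\mathrm{KL}(\lambda^S\|\pi_0)\le(2+4C_2s^2)\,\delta\sum_jE_j.$$
The lemma follows from (2.10). $\square$

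We return to the theorem. Take $C_0=4C_1^2$ and put $\eta=\beta/\sqrt\Lambda$, so that $C_1s^3\eta\le1/2$. For $t\in\mathbb R$, let $\tilde t=\sqrt{t^2+1/\Lambda}$. By (1.6) and the Lipschitz bound,
$$\frac{dq_{\tilde t}}{dq_t}(b)=\exp\Big(\beta\big(\phi(\tilde t)-\phi(t)\big)-\frac{\beta b}{2\Lambda}\Big)\le e^\eta.$$
Hence there is a probability kernel $q'_t$ such that

$$q_t=e^{-\eta}q_{\tilde t}+(1-e^{-\eta})q'_t.\tag{2.12}$$

We make three observations, independent given $x$.

1. Observe $Z=x+\mathcal N(0,\Lambda^{-1}I)$. By Lemma 2.2, this leaves the fraction $2\nu^2/(2\nu^2+\Lambda)\ge\nu^2/\Lambda$ for $\pi$. The quadratic part of $\pi(\cdot|Z)$ has Hessian $2A^TA+\Lambda I$, which lies between $\Lambda I$ and $2\Lambda I$.

2. Mark each row independently with probability $1-e^{-\eta}\le\eta$. Let $S$ be the union of the supports of the marked rows. Observe the marks and the coordinates of $x$ in $S$. In the variable $\sqrt\Lambda\,x$, the law $\pi(\cdot|Z)$ has the form required in Lemma 2.6, with an $\eta$-Lipschitz potential. We may take $\delta=s\eta$. So this observation leaves the fraction $1-C_1s^3\eta\ge1/2$.

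3. Observe independent variables $\tilde b_i\sim q_{\tilde t_i}$. The map $t\mapsto\tilde t$ is 1-Lipschitz, and $\sigma(\tilde t)\le1/\tilde t\le\sqrt\Lambda$. By (2.2), the hypothesis of Lemma 2.2 holds with $\ell=\beta s^2\sqrt\Lambda\le\Lambda$. Given the first two observations, the potential of the remaining coordinates is $\Lambda$-strongly convex. So this observation also leaves the fraction $1/2$.

By (2.12), $b$ can be simulated from the last two observations. For an unmarked row, take $b_i=\tilde b_i$. For a marked row, $t_i$ is known, and we draw $b_i\sim q'_{t_i}$. Thus $b$ leaves the fraction $1/4$ for every $\pi(\cdot|Z)$. It therefore leaves the fraction $\nu^2/(4\Lambda)$ for $\pi$, which is (i). Statement (ii) follows from (i) and the estimate for the first sweep in section 6.2.

For (iii), apply the inequality $\rho\le\kappa$ to each $\pi(\cdot|Z)$. For $f\in L^2(\pi)$, this gives
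$$\mathbb E\operatorname{Var}(f|b)\ge\mathbb E\operatorname{Var}(f|b,Z)\ge\tfrac14\,\mathbb E\operatorname{Var}(f|Z).$$
For bounded $F(Z)$, the Cramér–Rao bound reads $\|\nabla\mathbb E[F|x]\|^2\le\Lambda\operatorname{Var}(F|x)$. Hence $\operatorname{Var}\mathbb E[F|x]\le\Lambda C_P(\pi)\,\mathbb E\operatorname{Var}(F|x)$. Passing to the adjoint, we get $\mathbb E\operatorname{Var}(f|Z)\ge\operatorname{Var}f/(1+\Lambda C_P(\pi))$. This proves (iii). $\square$

*Remark 2.* Fix $\Lambda/\nu^2$ and $s$. By (ii) and Pinsker's inequality, $O(\log((p+\|y\|)/\varepsilon))$ sweeps bring the chain within total variation distance $\varepsilon$ of $\pi$, from any start.

The order $\log p$ cannot be improved. For $A=G=I$, $y=0$ and $\phi(t)=|t|$, the chain consists of $p$ independent copies of a scalar chain $P_1$. Choose a bounded centered $f$ with $\theta=\langle f,P_1f\rangle/\langle f,f\rangle>0$. By the spectral theorem, $\langle f,P_1^kf\rangle\ge\theta^k\langle f,f\rangle$. So $|P_1^kf(\xi)|$ is at least a constant times $\theta^k$ for some $\xi$. Start from $(\xi,\dots,\xi)$. By Chebyshev's inequality, $p^{-1}\sum_jf(x_j)$ distinguishes the $k$th iterate from $\pi$ as long as $\theta^k\sqrt p$ is large.

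### 2.4. Singular operators

In deblurring and inpainting, $\nu$ may vanish. The convexity that $A$ lacks must then come from the kinks of $\phi$. The next result applies to $|t|$, and uniformly to $\sqrt{\alpha+t^2}$ for $\alpha\le1$. Like (1.5), it involves the size of the restored differences.

**Theorem 2.7.** *Assume (1.2), (1.6) and (2.7). Suppose that $\phi'(1)\ge1/2$, that $A^TA+G^TG\succeq\nu_0^2I$ with $\nu_0>0$, and that $p\ge16$. Then*
$$\frac1{1-\rho}\le\exp\big(C(1+\bar\mu)^2(\log\log p)^2\big),$$
*where $C$ depends only on $\|A\|$, $\beta$, $s$ and $\nu_0$.*

*Proof.* In this proof, constants may depend on these four quantities. By Theorem 2.5(iii), it suffices to bound $C_P=C_P(\pi)$. For this purpose we may mollify $\phi$, since the density of $\pi$ changes by a factor tending uniformly to 1. So let $\phi$ be smooth, even, convex and 1-Lipschitz, with $\phi'(2)\ge1/2$. Following Helffer [14], we estimate (2.3) along coordinate lines.

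For each row $i$, choose $j$ with $g_{ij}\ne0$, and put $\ell_j=\partial_j\|Ax-y\|^2$. We have $|\partial_jJ-\ell_j|\le\beta s$ and $\mathbb E[\ell_j\partial_jJ]=\partial_j\ell_j\le2\|A\|^2$. Hence $\mathbb E\ell_j^2\le C$. Let $\delta\le1/2$. By (b), the set
$$\Omega_i=\{|t_i|\le R,\ |\ell_j|\le R\},\qquad R=C(1+\bar\mu)\log(1/\delta)\ge2,$$
has probability at least $1-\delta$.

Take a line in the direction $e_j$ that meets $\Omega_i$, and let $\Gamma$ be the segment of it on which $|t_i|\le R$. Its length is at most $2R$, and $|\partial_jJ|\le CR$ on it. So $e^{-J}$ varies on $\Gamma$ by a factor at most $e^{CR^2}$. Also $\int_\Gamma\phi''(t_i)\,dx_j\ge1/s$. Every smooth function $v$ therefore satisfies
$$\max_\Gamma v^2\le2\min_\Gamma v^2+4R\int_\Gamma(\partial_jv)^2\le2s\int_\Gamma\phi''(t_i)v^2+4R\int_\Gamma(\partial_jv)^2.$$
Integrating over these lines gives
$$\mathbb E[v^2\mathbf 1_{\Omega_i}]\le e^{CR^2}\,\mathbb E\big[\phi''(t_i)v^2+\|\nabla v\|^2\big].$$
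Next, the identity $\pi(\Omega_i)\,\mathbb Ev=\mathbb E[v\mathbf 1_{\Omega_i}]+\mathbb E[(v-\mathbb Ev)\mathbf 1_{\Omega_i^c}]$ gives
$$(\mathbb Ev)^2\le8\,\mathbb E[v^2\mathbf 1_{\Omega_i}]+8\delta C_P\,\mathbb E\|\nabla v\|^2.$$

Apply both estimates to $v=g_i^T\nabla u$, where $u\in C_c^\infty$, and sum over $i$. By (2.3),
$$\mathbb E(Lu)^2=\mathbb E\|D^2u\|_F^2+2\,\mathbb E\|A\nabla u\|^2+\beta\sum_i\mathbb E\big[\phi''(t_i)(g_i^T\nabla u)^2\big].$$
It follows that
$$\nu_0^2\|\mathbb E\nabla u\|^2\le\|A\,\mathbb E\nabla u\|^2+\|G\,\mathbb E\nabla u\|^2\le C\big(e^{CR^2}+\delta C_P\big)\,\mathbb E(Lu)^2.$$
Since $\mathbb E\nabla u=-\mathbb E[x\,Lu]$, the density statement in (e) gives $\|\operatorname{Cov}(\pi)\|\le C(e^{CR^2}+\delta C_P)$. By (d), $C_P$ is finite and
$$C_P\le C\log p\,\big(e^{CR^2}+\delta C_P\big).$$
Choose $\delta=1/(2C\log p)$. The last term is absorbed by the left side, and $R\le C(1+\bar\mu)\log\log p$. $\square$

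## 3. Additive form of half-quadratic sampling

### 3.1. Preliminary facts

In this section we assume, in place of (1.6), that for some $c\in(0,\infty)$ and some measure $n$,

$$e^{-\beta\phi(t)}=\int\exp\Big(-\frac\beta2\Big(\sqrt c\,t-\frac w{\sqrt c}\Big)^2\Big)\,n(dw).\tag{3.1}$$

Let $q_t^{\rm a}(dw)$ be the integrand, normalized to a probability measure. One sweep draws independent variables $w_i\sim q^{\rm a}_{t_i}$, and then
$$x\sim\mathcal N\big(\mathcal H^{-1}(2A^Ty+\beta G^Tw),\,\mathcal H^{-1}\big),\qquad\mathcal H=2A^TA+\beta cG^TG.$$
Samplers of this kind are used in [13, 26]. Define $P_{\rm a}$, $\rho_{\rm a}$ and $\kappa_{\rm a}$ as before, with $w$ in place of $b$.

The laws $q_t^{\rm a}$ form an exponential family in $t$ with log-partition function $\beta(ct^2/2-\phi(t))$. So their Fisher information is $\beta(c-\phi''(t))$, and $\mathrm{KL}(q^{\rm a}_t\|q^{\rm a}_u)\le\beta c(u-t)^2/2$.

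### 3.2. Convergence analysis

The additive bound of [20] carries over as well. For this form, however, the loss as $c\to\infty$ is real.

**Theorem 3.1.** *Assume (1.2) and (3.1).*

(i) *Theorem 2.3 holds for $\rho_{\rm a}$ and $\kappa_{\rm a}$, with $K$ computed from the constant $c$ in (3.1) and with $\mathcal R(t)=1-\phi''(t)/c$.*

(ii) *If (2.7) holds, then $1/(1-\rho_{\rm a})\ge\beta c/(C\Lambda)$ for all data $y$.*

*Proof.* The facts in section 3.1 give (2.4) and the inequality in (2.2), with $\sigma$ replaced by the constant $c$. With this replacement, the proof of Theorem 2.3 proves (i).

For (ii), test with $f=t_1$. Since $\mathcal H\succeq\beta cg_1g_1^T$, we have $\operatorname{Var}(f|w)\le1/(\beta c)$. Choose $j$ with $g_{1j}\ne0$. The second difference of $J$ in the direction $e_j$, with step $\Lambda^{-1/2}$, is at most 4. So the log-concave density of $x_j$ given the other coordinates stays above $e^{-2}$ times its maximum on an interval of length $\Lambda^{-1/2}$. This density is thus bounded by $e^2\sqrt\Lambda$, and $\operatorname{Var}f\ge1/(12e^4\Lambda)$. We conclude from $1-\rho_{\rm a}\le\mathbb E\operatorname{Var}(f|w)/\operatorname{Var}f$. $\square$

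## 4. Theoretical comparison of the two forms

### 4.1. The convergence rates

We now compare the rates themselves. The principle that a coarser auxiliary variable gives a faster sampler goes back to [17]. It applies because the multiplicative variable is always a randomized function of the additive one.

**Theorem 4.1.** *Assume (1.2), (1.6) and (3.1). Then $\langle f,Pf\rangle\le\langle f,P_{\rm a}f\rangle$ for every $f\in L^2(\pi)$. Moreover $\rho\le\rho_{\rm a}$ and $\kappa\le\kappa_{\rm a}$.*

*Proof.* Since $e^{-\beta\phi}$ is integrable, the measures $n$ and $b^{-1/2}m(db)$ are finite. By (1.6), the Fourier transform of $e^{-\beta\phi}$ is a positive multiple of $\int b^{-1/2}e^{-\xi^2/(2\beta b)}m(db)$. By (3.1), it is $O(e^{-\xi^2/(2\beta c)})$. Hence $m$ is carried by $(0,c]$.

Construct scalar random variables by drawing $b$ from the law proportional to $b^{-1/2}m(db)$, and then
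$$\frac wc\sim\mathcal N\Big(0,\frac1{\beta b}-\frac1{\beta c}\Big),\qquad t\sim\mathcal N\Big(\frac wc,\frac1{\beta c}\Big).$$
Given $b$, the variable $t$ is $\mathcal N(0,1/(\beta b))$. So $t$ has density proportional to $e^{-\beta\phi}$, and the law of $b$ given $t$ is $q_t$. Convolution with a Gaussian is injective, so the law of $w$ is proportional to $n$. Thus the law of $w$ given $t$ is $q_t^{\rm a}$.

By construction, $b$ and $t$ are independent given $w$. Therefore, for almost every $t$,
$$q_t=\int\operatorname{law}(b|w)\,q_t^{\rm a}(dw).$$
Applying this to each row, we simulate the multiplicative observation from the additive one without access to $x$. Data processing gives $\kappa\le\kappa_{\rm a}$. Jensen's inequality gives
$$\langle f,Pf\rangle=\mathbb E\big[\mathbb E[f|b]^2\big]\le\mathbb E\big[\mathbb E[f|w]^2\big]=\langle f,P_{\rm a}f\rangle,$$
and hence $\rho\le\rho_{\rm a}$. $\square$

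### 4.2. The total variation limit

Let $e^{-\beta\phi_c}$ be the convolution of $e^{-\beta|t|}$ with $\mathcal N(0,1/(\beta c))$. This is the log-erf potential of [13]. It is even, convex and 1-Lipschitz, it satisfies both (1.6) and (3.1), and it tends to $|t|$ as $c\to\infty$. Theorems 2.5 and 3.1 give the following.

**Corollary 4.2.** *Let $\phi=\phi_c$, let $G$ be as in (2.7), and let $\nu>0$. For every $c>0$ and all data $y$,*
$$\frac1{1-\rho}\le\frac{4\Lambda}{\nu^2},\qquad\frac1{1-\rho_{\rm a}}\ge\frac{\beta c}{C\Lambda}.$$

An additive sweep is usually cheaper, because its matrix is fixed. For this reason [20] recommends the additive form for minimization. Corollary 4.2 shows that, for sampling, any fixed advantage in cost per sweep is lost once $\phi_c$ is close enough to $|t|$.

## 5. Concluding remarks

The quantities $K$ and $\mathcal R$, introduced for the local analysis of HQ minimization, control HQ sampling globally. For the power potentials with $1<\alpha\le2$, they give the exact worst-case rate. For Lipschitz potentials, finite differences and well-conditioned $A$, the multiplicative sampler does better than they predict. Its entropy rate is uniform in the smoothing and in the image size, whereas the additive sampler slows down as the smoothing vanishes.

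The results have limits. The noise level and $\beta$ are fixed, and the Gaussian draws are exact. We do not treat isotropic total variation, nor the Huber potential, which admits neither mixture representation. Corollary 2.4 and Theorem 2.7 bound relaxation times, and do not give logarithmic mixing from an arbitrary start. We do not know whether the dependence on $\Lambda/\nu^2$ in Theorem 2.5 is optimal, or whether the dependence on $p$ in Theorem 2.7 can be removed.

## 6. Appendix

### 6.1. The cost of crossing a kink

Recall that $\omega(u)=u-\log(1+u)$.

**Lemma 6.1.** *Let $\varrho$ be a positive log-concave probability density on $\mathbb R$ with $\varrho(x)\le e^2\max\{\varrho(x-1),\varrho(x+1)\}$ for all $x$. For every $x_*\in\mathbb R$ and every locally absolutely continuous $u\ge0$,*
$$\int u\,\mathbf 1\{|x-x_*|\le u\}\,\varrho\,dx\le C_2\int\big(u^2+\omega(|u'|)\big)\varrho\,dx,\qquad C_2=1+192e^2.$$

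*Proof.* Let $E$ be the integral on the right. The set $\{u>1\}$ contributes at most $E$ to the left side.

Suppose that $d=u(x)\le1$. By log-concavity, there is a unit interval $\Gamma$ with endpoint $x$ on which $\varrho\ge e^{-2}\varrho(x)$. If $u\ge d/2$ on $\Gamma$, then $\int_\Gamma u^2\ge d^2/4$. Otherwise $\int_\Gamma|u'|\ge d/2$, and Jensen's inequality gives $\int_\Gamma\omega(|u'|)\ge\omega(d/2)\ge d^2/12$. In both cases,
$$u(x)\sqrt{\varrho(x)}\le a:=\sqrt{12e^2E}.$$
So the set $\{u\le1\}$ contributes at most $a\int_U\sqrt\varrho$, where $U=\{x:|x-x_*|\sqrt{\varrho(x)}\le a\}$.

The function $|x-x_*|\sqrt{\varrho(x)}$ is log-concave on each side of $x_*$. Hence $U\setminus\{x_*\}$ is a union of at most four intervals, each on one side of $x_*$.

We claim that an integrable log-concave function $\psi$ supported in $(0,\infty)$ satisfies $\int\psi\le4\sup_zz\psi(z)$. Indeed, its normalized tail integral is log-concave, and equals 1 at zero and $1/2$ at the median $z_0$. It is therefore at most $1/4$ at $2z_0$. So $[z_0,2z_0]$ carries at least a quarter of the mass, and the claim follows.

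Applying the claim to $\sqrt\varrho$ restricted to each interval, with $z=|x-x_*|$, gives $\int_U\sqrt\varrho\le16a$. The total is at most $E+16a^2=C_2E$. $\square$

### 6.2. The first sweep

Under the hypotheses of Theorem 2.5(ii), we show that for every $x^{(0)}$,

$$\mathrm{KL}\big(P(x^{(0)},\cdot)\,\|\,\pi\big)\le\frac{C\Lambda}{\nu^2}\big(\|y\|^2+p\log(2r)\big).\tag{6.1}$$

Normalize $\phi(0)=0$, so that $\int e^{-J}\le\int e^{-\nu^2\|x\|^2}$. For $\mathcal N_b=\mathcal N(\chi(b),H(b)^{-1})$, the formula for Gaussian entropy gives

$$\mathrm{KL}(\mathcal N_b\|\pi)\le\mathbb E_{\mathcal N_b}J+\frac p2\log\frac{\|H(b)\|}{2\nu^2}.\tag{6.2}$$

The point $\chi(b)$ minimizes $\|Ax-y\|^2+\frac\beta2\sum_ib_it_i^2$. Comparison with $x=0$ gives $\|A\chi(b)-y\|\le\|y\|$. Since $H(b)\succeq2A^TA$, we obtain
$$\mathbb E_{\mathcal N_b}\|Ax-y\|^2\le\|y\|^2+\frac p2,\qquad\nu^2\,\mathbb E_{\mathcal N_b}\|x\|^2\le4\|y\|^2+\frac p2.$$
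Also $\beta\sum_i\phi(t_i)\le\beta s\sqrt p\,\|x\|\le\sqrt{\Lambda p}\,\|x\|$. So the first term of (6.2) is at most $C(\Lambda/\nu^2)(\|y\|^2+p)$.

For the second term, note that $\|H(b)\|\le\Lambda(1+\max_ib_i/\beta)$. For all $t$ and all $u>0$, (1.6) gives
$$\mathbb E_{q_t}e^{-\beta bu^2/2}=e^{\beta\phi(t)-\beta\phi(\sqrt{t^2+u^2})}\ge1-\beta u.$$
Taking $u=\sqrt{2/z}/\beta$, we get $q_t(b/\beta\ge z)\le3/\sqrt z$. So $\mathbb E_{q_t}(b/\beta)^{1/4}\le C$, uniformly in $t$, and
$$\mathbb E\log\big(1+\max_ib_i/\beta\big)\le4\log\Big(1+\sum_i\mathbb E(b_i/\beta)^{1/4}\Big)\le C\log(2r).$$
Averaging (6.2) over $b$, and using the convexity of relative entropy, proves (6.1).
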